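# The Price of Covariate Shift in Structured Credal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured credal set pairs each of $N_X$ environments with each of $N_Y$ labelers. With one labeler, covariate shift costs an unrestricted predictor nothing, since the Bayes rule is the same in every environment. We determine its cost when labelers disagree. For every nonnegative loss satisfying a mild regularity condition, we give an exact formula for the worst-case ratio between the robust risk over the whole credal set and the robust risk in its hardest single environment. For a given loss, the ratio depends only on $k=\min\{N_X,N_Y\}$. It equals $2-1/k$ for metric losses, including 0–1 loss, and tends to $4$ for squared loss. It is $(1+o(1))\log_2k$ for logarithmic loss and $\Theta(k^{1/4})$ for exponential loss. Its maximum over all losses is $(k+1)/2$. We also prove sharp bounds under limited shift and construct one predictor that is competitive under every covariate distribution. Finally, we give a finite-sample certificate for the robust risk whose multiplicative width cannot be improved at any sample size.

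## 1 Introduction

A model deployed in several hospitals meets different patient populations and is judged by different experts. Venkatesh et al. (2026) describe this situation by a *structured credal set*, the convex hull of all environment–labeler pairs. They bound its total variation (TV) diameter and identify a *gating effect*: the environment determines how much labeler disagreement is visible. Their minimax lower bound concerns a single environment.

The diameter does not tell us what covariate shift costs an optimal predictor. With one labeler, the cost is zero even when the diameter is maximal. With several labelers, a robust predictor favors one labeler on some inputs and compensates on others, and a change of environment can upset this balance. We therefore ask:

> *If each environment admits a predictor with risk at most $r$ against every labeler, what risk can one predictor guarantee in all environments together?*

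The answer is $G_kr$, where $k=\min\{N_X,N_Y\}$ and $G_k$ is a functional of the loss that we call its *gating constant*. The best general bound we know from earlier work is $kr$, which follows from the theory of team games (Basilico et al., 2017). The sharp factors are as follows.

| Loss | Arbitrary shift: $G_k$ | Density ratios at most $B$, any $k$ |
|---|---|---|
| 0–1, absolute, any metric | $2-1/k$ | $2-1/B$ |
| Squared | $\big(\frac{2k}{k+2}\big)^2$ for $k\ge6$ | $\big(\frac{2B}{B+1}\big)^2$ |
| Logarithmic | $(1+o(1))\log_2k$ | $B$ |
| Worst loss | $(k+1)/2$ | $B$ |

Our contributions are: (i) We characterize the worst-case price of covariate shift by a formula that involves only label distributions at a single input. (ii) We evaluate the formula for standard losses, and up to absolute constants for all symmetric binary losses whose Bayes risk vanishes on deterministic labels. (iii) We prove sharp refinements in which shift and labeling uncertainty interact through a product. (iv) We show that the same constant governs prediction without knowledge of the environment and distribution-free estimation of the robust risk.

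## 2 Related work

The question connects credal learning with the study of correlated adversaries.

**Credal learning and robust optimization.** Venkatesh et al. (2026) reduce distributionally robust optimization (DRO) over a structured credal set to a finite min–max problem. We study the value of that problem. Wang et al. (2023) optimize against mixtures of conditional models under one target covariate distribution, which corresponds to our single-environment benchmark. The duality between minimax risk and maximal Bayes risk is classical (Grünwald & Dawid, 2004), and the input-dependent weights in Lemma 3.3 are those of Mansour et al. (2008). Convexifying a set of marginal–conditional products leaves upper expectations unchanged (see De Bock, 2017). Our results measure how much it changes the maximal Bayes risk.

**Team games and scheduling.** Environment and labeler can be viewed as a team playing against the learner. Our ratio is then the *price of uncorrelation* of Basilico et al. (2017). Their argument gives the bound $k$, which is tight for general games. Christodoulou et al. (2010) prove that the best task-independent algorithm for fractional scheduling on $k$ machines has ratio $(k+1)/2$. With tasks as inputs and machines as labelers, this is the analogue of Theorem 6.1 for one particular loss. We show that no loss is worse. For metric losses, a factor $2$ follows from the folklore device of copying one labeler.

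## 3 Robust Risk Framework

### 3.1 Preliminary: Losses and Bayes Risk

**Notation.** Let $\mathcal X$, $\mathcal Y$ and $\mathcal A$ be measurable spaces of inputs, labels and actions, and let $\ell:\mathcal A\times\mathcal Y\to[0,\infty]$ be measurable. We write $\ell(\rho,q)$ for the expected loss when the action and label are drawn independently from $\rho$ and $q$. The Bayes risk of $q$ is $H(q)=\inf_a\ell(a,q)$. For distributions $q_1,\dots,q_k$ and $w$ in the simplex $\Delta_k$, put $q_w=\sum_jw_jq_j$ and $\bar q=\frac1k\sum_jq_j$. A distribution on two fixed labels is identified with a number in $[0,1]$.

**Assumption 3.1 (Regularity).** $H$ is not identically zero. There is a countable set $\mathcal A_0$ of actions, each with $\ell(a,\cdot)$ bounded, such that $H(q)=\inf_{a\in\mathcal A_0}\ell(a,q)$ for all $q$.

We assume this throughout, and it holds for every loss named below. Then $H$ is finite and concave. Since $\ell\ge0$, for $\theta\ge0$ we have

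$$q\ge\theta q'\text{ as measures}\quad\Longrightarrow\quad H(q)\ge\theta H(q').\tag{1}$$

### 3.2 Joint and Local Robust Risk

The environments are distributions $P_1,\dots,P_{N_X}$ on $\mathcal X$. The labelers are Markov kernels $K_1,\dots,K_{N_Y}$ from $\mathcal X$ to $\mathcal Y$. The structured credal set is $\mathcal P=\operatorname{Conv}\{P_{ij}\}$, where $P_{ij}=P_i\otimes K_j$. A predictor $h$ is any Markov kernel from $\mathcal X$ to $\mathcal A$, and $L_{P,j}(h)=\mathbb E_{X\sim P}\,\ell(h(X),K_j(X))$.

**Definition 3.2 (Robust Risks).**

$$R=\inf_h\max_{i,j}L_{P_i,j}(h),\qquad r(P)=\inf_h\max_jL_{P,j}(h),\qquad R_{\rm loc}=\max_ir(P_i).$$

Thus $R$ is the DRO value over $\mathcal P$, and $R_{\rm loc}\le R$ is the value when the learner is told the environment.

**Lemma 3.3 (Diagonal Form).** Let $k=\min\{N_X,N_Y\}$.

(i) $R=\max_{Q\in\mathcal P}\mathbb E_QH(Q_{Y|X})$ and $r(P)=\max_w\mathbb E_PH(K_w(X))$.

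(ii) There are $\lambda\in\Delta_k$, mixtures $\tilde P_1,\dots,\tilde P_k$ of environments, and mixtures $q_1,\dots,q_k$ of labelers with the following property. Put $\mu=\sum_j\lambda_j\tilde P_j$ and $t_j=d(\lambda_j\tilde P_j)/d\mu$. Then, for all fixed $w^1,\dots,w^k\in\Delta_k$,

$$R=\mathbb E_\mu H(q_t),\qquad \mathbb E_\mu\sum_jt_jH(q_{w^j})\le R_{\rm loc}.\tag{2}$$

Here both $t$ and $q$ are evaluated at $X$.

In particular, $R=R_{\rm loc}$ when $k=1$. From now on $k\ge2$.

## 4 Theoretical Analysis: The Gating Constant

Proofs for Sections 3 and 4 are in Appendix A.

### 4.1 Exact Characterization

**Definition 4.1 (Gating Constant).** A *configuration* $g=(q,t)$ consists of label distributions $q_1,\dots,q_k$ and a vector $t\in\Delta_k$ with $H(q_t)>0$. For $\alpha\in I_k=[-\frac1{k-1},1]$, put

$$m_j^\alpha=\alpha q_j+(1-\alpha)\bar q,\qquad f_g(\alpha)=\frac{\sum_jt_jH(m_j^\alpha)}{H(q_t)},\qquad \frac1{G_k}=\max_{\alpha\in I_k}\inf_gf_g(\alpha).$$

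Each $f_g$ is concave and upper semicontinuous on a closed interval, hence continuous. The infimum is upper semicontinuous, so a maximizer $\alpha^*$ exists. Taking $\alpha=0$ and using (1) shows $G_k\le k$.

**Theorem 4.2 (Price of Covariate Shift).** Every structured credal set with $\min\{N_X,N_Y\}=k$ satisfies

$$R\le G_k\,R_{\rm loc}.$$

For every loss and every such pair $(N_X,N_Y)$, the constant is best possible, even on finite input spaces.

**Interpretation.** Nature may correlate the labeler with the environment. The input then carries information about the labeler, and $t$ is the posterior distribution of the labeler. Within one environment, Nature must use the same labeler weights at every input. The theorem says that the best way to imitate a correlated Nature is to shrink each labeler toward the pool by a common amount.

### 4.2 Dependence on the Loss

A *metric loss* is the distance on a bounded separable metric space $\mathcal A=\mathcal Y$ with at least two points. Squared loss is taken on $[-1,1]$. Logarithmic loss is taken on any finite label set with at least two elements.

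**Theorem 4.3 (Standard Losses).**

(a) For every metric loss, $G_k=2-1/k$.

(b) For squared loss, $G_k=\big(\frac{2k}{k+2}\big)^2$ if $k\ge6$. If $k\le6$, then $G_k=1/(\alpha_0+\alpha_0^2)$, where $\alpha_0=2/(1+\sqrt{4k+1})$.

(c) For logarithmic loss, $\log_2k-2\log_2\log_2k-O(1)\le G_k\le\log_2k+2$.

(d) For every loss, $G_k\le(k+1)/2$. Equality holds for $\ell(a,y)=\mathbf 1\{a\notin y\}$ with $a\in\{0,1\}$ and $y\in\{\{0\},\{1\},\{0,1\}\}$.

**Interpretation.** The loss in (d) is the optimistic loss for set-valued labels (Hüllermeier, 2014). Allowing binary annotators to answer "either" therefore changes the worst-case price from less than $2$ to linear in $k$.

**Theorem 4.4 (Binary Losses).** Let $\mathcal Y=\{0,1\}$, $H(s)=H(1-s)$ and $H(0)=0$. Then

$$\tfrac12\Gamma_k\le G_k\le6\Gamma_k,\qquad \Gamma_k=\sup_{0<s\le M\le1/2}\frac{H(s)}{(s/M)H(M)+H(M/k)}.$$

In particular, $G_k$ is bounded in $k$ if and only if $\lim_{s\downarrow0}H(s)/s<\infty$. For exponential loss, $G_k=\Theta(k^{1/4})$.

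## 5 The Limited Shift Regime

A small TV diameter does not improve Theorem 4.2 for the losses above. Give mass $1-\varepsilon$ in every environment to a new input on which all labelers output the same label. This multiplies $R$, $R_{\rm loc}$ and the diameter by $\varepsilon$. Bounded density ratios do improve the factor. Proofs are in Appendix B.

**Theorem 5.1 (Bounded Density Ratios).** Suppose that $P_i\le BP_{i'}$ for all $i,i'$, where $1\le B<\infty$.

(a) For every metric loss,

$$R\le\Big[1+\Big(1-\frac1k\Big)\Big(1-\frac1B\Big)\Big]R_{\rm loc}.$$

The factor is attained whenever $k$ is even or $B\ge\frac{k+1}{k-1}$.

(b) For squared loss, $R\le\big(\frac{2B}{B+1}\big)^2R_{\rm loc}$. The factor is sharp as $k\to\infty$.

(c) For every loss, $R\le BR_{\rm loc}$. For logarithmic loss, the factor is sharp as $k\to\infty$.

Total variation controls the *additive* price. We use two component diameters of Venkatesh et al. (2026):

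$$\eta_X=\max_{i,i'}d_{\rm TV}(P_i,P_{i'}),\qquad \bar\eta_{Y|X}=\sup_x\max_{j,j'}d_{\rm TV}(K_j(x),K_{j'}(x)).$$

**Theorem 5.2 (Risk Decomposition).** If $0\le\ell\le1$, then

$$R\le R_{\rm loc}+\Big(1-\frac1k\Big)\eta_X\,\bar\eta_{Y|X}.$$

For every $k\ge3$, $\eta_X\in[0,\frac18]$ and $\bar\eta_{Y|X}\in[0,1]$, equality is attained with 0–1 loss on $k$ classes.

**Interpretation.** The diameter of $\mathcal P$ is at least $\eta_X$, so a diameter bound charges for the whole covariate shift. An optimal predictor pays only for its product with labeler disagreement.

## 6 Optimization and Certification

In this section $k=N_Y$ and the number of environments is arbitrary. Proofs are in Appendix C. With $\bar K=\frac1k\sum_jK_j$, define

$$U(P)=\max_j\mathbb E_PH\big(\alpha^*K_j(X)+(1-\alpha^*)\bar K(X)\big).$$

Lemma 3.3(i) gives $U(P)\le r(P)$.

### 6.1 An Environment-Free Predictor

**Theorem 6.1 (Universal Aggregation).** For every $\varepsilon>0$ there is a predictor $h$, depending on $x$ only through $K_1(x),\dots,K_k(x)$, such that

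$$\max_jL_{P,j}(h)\le G_kU(P)+\varepsilon\le G_k\,r(P)+\varepsilon\qquad\text{for every distribution }P\text{ on }\mathcal X.$$

No smaller factor is possible in general, even if $h$ may depend on the labelers arbitrarily.

For binary 0–1 loss, one can take $\varepsilon=0$ and the following rule. Predict $1$ with probability $\bar K(x)$, except that values below $\frac1{2k}$ are rounded to $0$ and values above $1-\frac1{2k}$ are rounded to $1$.

**Significance.** In the worst case, complete ignorance of the environment costs no more than uncertainty among $k$ known environments. The guarantee also covers infinite families of environments, an extension proposed by Venkatesh et al. (2026).

### 6.2 An Optimal Observable Certificate

Suppose we observe $n$ independent inputs from each environment, together with all soft labels $K_j(x)$. Let $\hat U$ be $\max_iU(P_i)$ with expectations replaced by sample means.

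**Theorem 6.2 (Finite-Sample Certificate).** Let $0\le\ell\le1$ and $\varepsilon_n=\sqrt{\ln(2N_XN_Y/\delta)/(2n)}$. With probability at least $1-\delta$,

$$\hat U-\varepsilon_n\le R\le G_k(\hat U+\varepsilon_n).$$

Conversely, let $1\le c<G_k$. There is $\varepsilon_0>0$ such that, for every $n$ and every statistic $T$, the statement $T-\varepsilon_0\le R\le c(T+\varepsilon_0)$ fails with probability at least $1/3$ for some structured credal set on $\mathcal X=\mathbb N$ with $N_X=N_Y=k$.

## 7 Synthetic Example

Three inputs suffice to attain $G_2=3/2$ for binary 0–1 loss. The labeler rows give the probability of label $1$.

| | $x_0$ | $x_1$ | $x_2$ |
|---|---|---|---|
| $P_1$ | $1/3$ | $2/3$ | $0$ |
| $P_2$ | $1/3$ | $0$ | $2/3$ |
| $K_1$ | $1$ | $1/2$ | $0$ |
| $K_2$ | $0$ | $0$ | $1/2$ |

In environment $i$, follow labeler $i$ at $x_0$ and predict $0$ elsewhere. The error is $1/3$ against both labelers. Under $\frac12(P_{11}+P_{22})$, however, the label is a fair coin at every input. Each environment alone thus permits robust error $1/3$, while together they allow nothing better than guessing.

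## 8 Conclusion

For unrestricted predictors, covariate shift has a price only through labeler disagreement. Its worst-case size is the gating constant of the loss. This constant is also the optimal factor for environment-free aggregation and for distribution-free certification.

## 9 Limitations and Future Work

We allow all measurable randomized predictors. In a restricted hypothesis class, shift can be costly even with one labeler. Section 6 assumes access to soft labels. Several extremal examples use stochastic labelers, and we have not determined the constants for deterministic labelers or for regret. For logarithmic loss, the term of order $\log\log k$ remains open.

## References

Basilico, N., Celli, A., De Nittis, G., and Gatti, N. Team-maxmin equilibrium: Efficiency bounds and algorithms. *AAAI*, 2017.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. Testing that distributions are close. *FOCS*, 2000.

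Christodoulou, G., Koutsoupias, E., and Kovács, A. Mechanism design for fractional scheduling on unrelated machines. *ACM Transactions on Algorithms*, 6(2), 2010.

De Bock, J. Credal networks under epistemic irrelevance. arXiv:1701.08661, 2017.

Grünwald, P. D. and Dawid, A. P. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 32(4), 2004.

Hüllermeier, E. Learning from imprecise and fuzzy observations: Data disambiguation through generalized loss minimization. *International Journal of Approximate Reasoning*, 55(7), 2014.

Mansour, Y., Mohri, M., and Rostamizadeh, A. Domain adaptation with multiple sources. *NeurIPS*, 2008.

Venkatesh, V., Hüllermeier, E., Bischl, B., and Rezaei, M. Structured credal learning. arXiv:2603.14070, 2026.

Wang, Z., Bühlmann, P., and Guo, Z. Distributionally robust learning for multi-source unsupervised domain adaptation. arXiv:2309.02211, 2023.

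## A Proofs from Sections 3 and 4

We use a standard consequence of hyperplane separation. If $V\subset\mathbb R^d$ is nonempty, convex and bounded below, then

$$\inf_{z\in V}\max_jz_j=\max_{w\in\Delta_d}\inf_{z\in V}w\cdot z.\tag{3}$$

The mixture $m_j^\alpha$ gives weight $u=\alpha+\frac{1-\alpha}k$ to $q_j$ and weight $v=\frac{1-\alpha}k$ to each other distribution. For $\alpha\in I_k$ we have $u,v\ge0$ and $u+(k-1)v=1$.

### A.1 Lemma 3.3

(i) Apply (3) to the convex set of finite risk vectors $(L_{P_i,j}(h))_{i,j}$. Fix $Q=\sum\pi_{ij}P_{ij}$. Its conditional label distribution is $\sum_{\pi_{ij}>0}\pi_{ij}(dP_i/dQ_X)K_j$. Every predictor has $Q$-risk at least $\mathbb E_QH(Q_{Y|X})$. The predictor that chooses the best of the first $n$ actions of $\mathcal A_0$ at each input has a finite risk vector, and its $Q$-risk tends to this value by dominated convergence. This proves the formula for $R$. The formula for $r(P)$ is the case of one environment.

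(ii) Take a maximizing $Q=\sum\pi_{ij}P_{ij}$. Group its terms by environment if $N_X\le N_Y$, and by labeler otherwise. This gives $Q=\sum_{j=1}^k\lambda_j\tilde P_j\otimes q_j$, where components of weight zero are chosen arbitrarily. Then $Q_X=\mu$ and $Q_{Y|X}=q_t$, which is the first part of (2). By (i),

$$\mathbb E_\mu\sum_jt_jH(q_{w^j})=\sum_j\lambda_j\mathbb E_{\tilde P_j}H(q_{w^j})\le R_{\rm loc},$$

since each $q_{w^j}$ is a fixed mixture of labelers and each $\tilde P_j$ is a mixture of environments. ∎

### A.2 Theorem 4.2

**Lemma A.1 (Realization).** Let $\mathcal G$ be a finite set of configurations with $\min_{g\in\mathcal G}f_g(\alpha)\le\beta$ for all $\alpha\in I_k$. Then some structured credal set on a finite input space has $N_X=N_Y=k$, $R>0$ and $R_{\rm loc}\le\beta R$. If $\max_jt_j\le B\min_jt_j$ in every configuration of $\mathcal G$, then also $P_i\le BP_{i'}$ for all $i,i'$.

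*Proof.* The $f_g$ are continuous and concave. By the minimax theorem there is a distribution $\theta$ on $\mathcal G$ with $\sum_g\theta_gf_g(\alpha)\le\beta$ for all $\alpha\in I_k$. Write $g=(q^g,t^g)$ and $H_g=H(q^g_{t^g})$. Put $p_g=\theta_g/(ZH_g)$, with $Z$ chosen so that $\sum_gp_g=1$.

Let $\mathcal X=\mathcal G\times S_k$, where $S_k$ is the symmetric group, and define

$$P_i(g,\sigma)=\frac{p_g\,t^g_{\sigma(i)}}{(k-1)!},\qquad K_j(g,\sigma)=q^g_{\sigma(j)}.$$

Each $P_i$ is a probability distribution, and the claim about $B$ is immediate. Under $\frac1k\sum_iP_{ii}$, the input $(g,\sigma)$ has mass $p_g/k!$ and label distribution $q^g_{t^g}$. Hence $R\ge\sum_gp_gH_g=1/Z$.

The function $w\mapsto\mathbb E_{P_i}H(K_w)$ is concave and invariant under permutations of the coordinates other than $i$. Averaging a maximizer over these permutations gives a maximizer $w=\alpha e_i+\frac{1-\alpha}k\mathbf 1$ with $\alpha\in I_k$. For this $w$, the distribution $K_w(g,\sigma)$ is the mixture $m^\alpha_{\sigma(i)}$ of configuration $g$. Each value of $\sigma(i)$ occurs $(k-1)!$ times, so

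$$r(P_i)=\sum_gp_gH_gf_g(\alpha)\le\beta/Z\le\beta R.\qquad∎$$

*Proof of the theorem.* By definition, $H(q_t)\le G_k\sum_jt_jH(m_j^{\alpha^*})$ for all $q$ and $t$, trivially so when $H(q_t)=0$. Integrating against $\mu$ and using (2) gives $R\le G_kR_{\rm loc}$.

For any $\beta>1/G_k$, the relatively open sets $\{\alpha:f_g(\alpha)<\beta\}$ cover $I_k$. Apply Lemma A.1 to a finite subcover. Repeating environments or labelers gives any prescribed $(N_X,N_Y)$ with minimum $k$. ∎

### A.3 Pointwise Inequalities

For $\nu\in\Delta_k$, put $D_\nu(\alpha)=\sum_jt_jH(\alpha q_j+(1-\alpha)q_\nu)$. For uniform $\nu$, this is the numerator of $f_g(\alpha)$.

**Lemma A.2.** Suppose that $t\le\kappa\nu$ coordinatewise, where $\kappa\ge1$.

(a) For a metric loss, $H(q_t)\le(2-\frac1\kappa)\,D_\nu\big(\frac{\kappa-1}{2\kappa-1}\big)$.

(b) For squared loss, $H(q_t)\le\big(\frac{2\kappa}{\kappa+1}\big)^2D_\nu\big(\frac{\kappa-1}{2\kappa}\big)$.

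(c) For every loss, $H(q_t)\le\kappa D_\nu(0)$.

*Proof.* Part (c) is (1). It also settles (a) and (b) for $\kappa=1$, so let $\kappa>1$.

(a) The measure $\rho=(\kappa q_\nu-q_t)/(\kappa-1)$ is a probability distribution. For the stated $\alpha$, the mixture $m_j=\alpha q_j+(1-\alpha)q_\nu$ satisfies

$$(2\kappa-1)m_j=(\kappa-1)(q_j+\rho)+q_t.$$

The triangle inequality gives $\ell(a,q_j)+\ell(a,\rho)\ge\ell(\rho,q_j)$ for every action $a$. Thus

$$(2\kappa-1)H(m_j)\ge(\kappa-1)\ell(\rho,q_j)+H(q_t).$$

Average with weights $t_j$ and use $\ell(\rho,q_t)\ge H(q_t)$.

(b) Here $H$ is the variance. Let $q_j$ have mean $z_j$ and variance $s_j$. Write $z_w$ and $s_w$ for the $w$-weighted averages, and put $V_w=\sum_jw_j(z_j-z_w)^2$. The law of total variance gives $H(q_w)=s_w+V_w$, and therefore

$$D_\nu(\alpha)=\alpha s_t+(1-\alpha)s_\nu+(1-\alpha)\Big[V_\nu+\alpha\sum_jt_j(z_j-z_\nu)^2\Big].\tag{4}$$

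This identity holds whenever the mixture weights are nonnegative. The last sum is at least $V_t$, while $s_\nu\ge s_t/\kappa$ and $V_\nu\ge V_t/\kappa$. For $\alpha\in[0,1]$ it follows that $D_\nu(\alpha)\ge(1-\alpha)(\alpha+1/\kappa)H(q_t)$. Substitute the stated $\alpha$. ∎

**Lemma A.3.** Consider a metric loss, two distinct labels, and $\kappa\in[1,k]$. Define two configurations on these labels.

- In $g_1$, let $q=(\frac12,0,\dots,0)$ and $t_1=\kappa/k$, with all other $t_j$ equal.
- In $g_2$, let $q_j=1$ for $j\le\lfloor k/2\rfloor$ and $q_j=0$ otherwise. Let $t$ spread mass $\frac12$ uniformly over each of these two groups.

Then $\min\{f_{g_1},f_{g_2}\}\le\kappa/(2\kappa-1)$ on $I_k$.

*Proof.* Rescale the distance between the two labels to $1$. By the triangle inequality, $H(s)=\min\{s,1-s\}$. Hence

$$f_{g_1}(\alpha)=\frac{t_1u+(1-t_1)v}{t_1}=\alpha+\frac{1-\alpha}\kappa.$$

In $g_2$, we have $H(m_j^\alpha)\le(1-\alpha)(1-\bar q)$ in the first group and $H(m_j^\alpha)\le(1-\alpha)\bar q$ in the second. Since $H(q_t)=\frac12$, we get $f_{g_2}(\alpha)\le1-\alpha$. The function $f_{g_1}$ is nondecreasing, and it meets $1-\alpha$ at height $\kappa/(2\kappa-1)$. ∎

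### A.4 Theorem 4.3

**(a) Metric loss.** Apply Lemmas A.2(a) and A.3 with $\kappa=k$ and uniform $\nu$. This also shows that $\alpha^*=\frac{k-1}{2k-1}$.

**(b) Squared loss.** Let $\nu$ be uniform and let $d=\max_jz_j-\min_jz_j$. Then $V_t\le d^2/4$ and $kV_\nu\ge d^2/2$, so $V_\nu\ge2V_t/k$. Also $s_\nu\ge s_t/k$. For $\alpha\in[0,1]$, identity (4) gives

$$f_g(\alpha)\ge\min\{u(\alpha),\varphi(\alpha)\},\qquad\varphi(\alpha)=(1-\alpha)(\alpha+2/k).$$

Both functions are realized on all of $I_k$. For $f_g=u$, take $q_1$ uniform on $\{-1,1\}$, all other $q_j=\delta_0$, and $t=e_1$. For $f_g=\varphi$, take $q=(\delta_1,\delta_{-1},\delta_0,\dots,\delta_0)$ and $t=(\frac12,\frac12,0,\dots,0)$. Both functions increase for $\alpha\le0$, so $1/G_k=\max_{[0,1]}\min\{u,\varphi\}$.

On $[0,1]$, the difference $u-\varphi=\alpha^2-(1-\alpha)/k$ changes from negative to positive at $\alpha_0$. The function $u$ increases, and $\varphi$ peaks at $\alpha_1=\frac12-\frac1k$. Thus $1/G_k=\varphi(\max\{\alpha_0,\alpha_1\})$. Since $(u-\varphi)(\alpha_1)=\frac14-\frac3{2k}$, we have $\alpha_1\ge\alpha_0$ exactly when $k\ge6$, with equality at $k=6$. Finally, $\varphi(\alpha_1)=(\frac12+\frac1k)^2$ and $\varphi(\alpha_0)=u(\alpha_0)=\alpha_0+\alpha_0^2$.

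**(c) Logarithmic loss.** Rescaling the loss does not change $G_k$, so let $H$ be Shannon entropy in bits. Put $\Lambda=\log_2k$.

*Upper bound.* Take $\alpha=\frac12$, and let $p=m_j(y)$ be the largest probability of $m_j=m_j^{1/2}$. Then $H(m_j)\ge2(1-p)$. For $p\ge\frac12$, this follows from concavity of the binary entropy. For $p\le\frac12$, it follows from $H(m_j)\ge\log_2(1/p)\ge2(1-p)$. Consequently,

$$d_{\rm TV}(q_j,\bar q)\le(1-q_j(y))+(1-\bar q(y))=2(1-p)\le H(m_j).$$

Split $q_j=\min\{q_j,\bar q\}+(q_j-\bar q)_+$, and use $\bar q\ge q_j/k$ on the second part. This gives

$$\sum_yq_j(y)\log_2\frac1{\bar q(y)}\le H(\bar q)+H(q_j)+\Lambda\,d_{\rm TV}(q_j,\bar q)\le(2+\Lambda)H(m_j).$$

By Gibbs' inequality, the $t$-weighted average of the left side is at least $H(q_t)$. Hence $G_k\le2+\Lambda$.

*Lower bound.* For large $k$, use two labels and take $q=(1,0,\dots,0)$ and $t=(\tau,1-\tau,0,\dots,0)$, where $\tau=\Lambda^2/k$. For every $\alpha\in I_k$, the numerator of $f_g(\alpha)$ is at most $\tau+H(\frac1{k-1})=\tau(1+O(1/\Lambda))$. The denominator is at least $\tau\log_2(1/\tau)=\tau(\Lambda-2\log_2\Lambda)$. The claim follows.

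**(d) Arbitrary losses.** Take $\alpha=\frac1{k+1}$, so that $u=\frac2{k+1}$ and $v=\frac1{k+1}$. Order the indices so that $t_1\ge t_2\ge\cdots$. With the convention $1/0=\infty$,

$$(k+1)m_1^\alpha\ge\min\{2/t_1,\,1/t_2\}\,q_t,\qquad(k+1)m_2^\alpha\ge q_t/t_1.$$

By (1),

$$(k+1)f_g(\alpha)\ge\min\{2,\,t_1/t_2\}+t_2/t_1\ge2.$$

For the set-valued loss, $H(q)$ is the smaller of the probabilities of the labels $\{0\}$ and $\{1\}$. We use two configurations, in which every unspecified labeler answers $\{0,1\}$. If $q_1$ is uniform on the two singletons and $t=e_1$, then $f_g=u$. If $q_1=\delta_{\{0\}}$, $q_2=\delta_{\{1\}}$ and $t_1=t_2=\frac12$, then $f_g\le2v$. Since $u+(k-1)v=1$, we have $\min\{u,2v\}\le\frac2{k+1}$ for every $\alpha$. ∎

### A.5 Theorem 4.4

The function $H$ is continuous, positive on $(0,1)$ and nondecreasing on $[0,\frac12]$. The ratio $H(s)/s$ is nonincreasing.

**Lower bound.** Take $q=(M,0,\dots,0)$ and $t=(s/M,1-s/M,0,\dots,0)$, so that $q_t=s$. Since $u\le1$ and $v\le2/k$, the numerator of $f_g(\alpha)$ is at most $(s/M)H(M)+2H(M/k)$ for every $\alpha$. Thus $G_k\ge\Gamma_k/2$.

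**Upper bound.** Take $\alpha=\frac12$, and let $D=\sum_jt_jH(m_j)$ and $M=\max_jq_j$. By symmetry, assume $\bar q\le\frac12$.

If $M\le\frac12$, then

$$2H(m_j)\ge H(q_j)+H(\bar q)\ge(q_j/M)H(M)+H(M/k).$$

Averaging and taking $s=q_t$ gives $H(q_t)\le2\Gamma_kD$.

If $M>\frac12$, then $\bar q\ge\frac1{2k}$, so $H(\frac1{2k})\le H(\bar q)\le2D$. Moreover, $q_j/2\le m_j\le\frac34$, so

$$H(m_j)\ge2H(\tfrac12)\min\{m_j,1-m_j\}\ge H(\tfrac12)\,q_j/2.$$

With $s=\min\{q_t,\frac12\}$, this yields $2sH(\frac12)\le4D$. Therefore

$$H(q_t)\le H(s)\le\Gamma_k\big[2sH(\tfrac12)+H(\tfrac1{2k})\big]\le6\Gamma_kD.$$

**Consequences.** If $H(s)\le cs$ for all $s$, then $\Gamma_k\le c/(2H(\frac12))$. Conversely, taking $M=\frac12$ shows that $\liminf_k\Gamma_k\ge H(s)/(2sH(\frac12))$ for every $s\in(0,\frac12]$. For exponential loss, $H(s)=2\sqrt{s(1-s)}$. Writing $\tau=s/M$, we see that $\Gamma_k$ is within absolute constant factors of

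$$\sup_{0<\tau\le1}\frac{\sqrt\tau}{\tau+k^{-1/2}}=\frac{k^{1/4}}2.\qquad∎$$

## B Proofs for the Limited Shift Regime

### B.1 Theorem 5.1

**Upper bounds.** The mixtures in Lemma 3.3 satisfy $\tilde P_j\le B\tilde P_l$ for all $j,l$. Hence $\mu\ge(\lambda_j+(1-\lambda_j)/B)\tilde P_j$, and $\mu$-almost everywhere

$$t_j\le c_j:=\frac{B\lambda_j}{1+(B-1)\lambda_j}.$$

Since $c_j$ is concave in $\lambda_j$, Jensen's inequality gives

$$\sum_jc_j\le\kappa:=\frac{kB}{B+k-1}\le\min\{k,B\}.$$

So $t\le\kappa\nu$ for the fixed vector $\nu=c/\sum_jc_j$. Integrate the three inequalities of Lemma A.2 and apply (2). For (a), note that $2-1/\kappa=1+(1-1/k)(1-1/B)$. For (b) and (c), use $\kappa\le B$.

**Sharpness.** In each case we apply Lemma A.1.

(a) Use Lemma A.3 with the value of $\kappa$ above. The ratio $\max_jt_j/\min_jt_j$ equals $B$ in $g_1$. In $g_2$ it equals $1$ for even $k$ and $\frac{k+1}{k-1}$ for odd $k$.

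(b) Take $q=(\delta_1,\delta_{-1},\delta_0,\dots,\delta_0)$ and $t\propto(B,B,1,\dots,1)$. By (4),

$$f_g(\alpha)=(1-\alpha)(\alpha+\gamma_k)\le\Big(\frac{1+\gamma_k}2\Big)^2,\qquad\gamma_k=\frac{2B+k-2}{kB}\longrightarrow\frac1B.$$

(c) For logarithmic loss in bits, take $q=(1,0,\dots,0)$ and $t\propto(B,1,\dots,1)$, so that $t_1\sim B/k$. For $k\ge3$ and every $\alpha\in I_k$,

$$f_g(\alpha)\le\frac{t_1+H(1/(k-1))}{H(t_1)}\longrightarrow\frac1B.\qquad∎$$

### B.2 Theorem 5.2

**Upper bound.** Since $0\le\ell\le1$, the function $H$ is 1-Lipschitz in total variation. At each input, $q_t-q_\lambda=d_{\rm TV}(t,\lambda)(q'-q'')$ for two mixtures $q',q''$ of the labelers' outputs. Hence

$$H(q_t)\le H(q_\lambda)+\bar\eta_{Y|X}\,d_{\rm TV}(t,\lambda).$$

By (2), $\mathbb E_\mu H(q_\lambda)\le R_{\rm loc}$. Finally,

$$\mathbb E_\mu d_{\rm TV}(t,\lambda)=\sum_j\lambda_jd_{\rm TV}(\tilde P_j,\mu)\le\eta_X\sum_j\lambda_j(1-\lambda_j)\le\Big(1-\frac1k\Big)\eta_X.$$

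**Equality.** Use inputs $x_0,\dots,x_k$. At $x_0$, labeler $j$ outputs class $j$. At $x_l$ with $l\ge1$, labeler $l$ outputs class $2$ and all others output class $1$. For $\eta\in[0,\frac18]$, set

$$P_i(x_0)=\tfrac12,\qquad P_i(x_l)=\frac{1/2-\eta}k+\eta\,\mathbf 1\{l=i\}.$$

Then $\eta_X=\eta$ and $\bar\eta_{Y|X}=1$. For every $w\in\Delta_k$,

$$\mathbb E_{P_i}H(K_w)\le\tfrac12\big(1-\max_jw_j\big)+\frac{1/2-\eta}k+\eta w_i\le\tfrac12,$$

so $R_{\rm loc}\le\frac12$. Under $\frac1k\sum_iP_{ii}$, the label is uniform at $x_0$. At every other input, class $2$ has probability $\frac1k+2\eta(1-\frac1k)$, which is at most $\frac12$ because $k\ge3$. Thus $R\ge\frac12+(1-\frac1k)\eta$, and the upper bound forces equality.

Now replace each $K_j$ by $\gamma K_j+(1-\gamma)\operatorname{Unif}[k]$, where $\gamma\in[0,1]$. This makes $\bar\eta_{Y|X}=\gamma$ and transforms every risk $L$ into $\gamma L+(1-\gamma)(1-1/k)$. Equality is preserved. ∎

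## C Proofs from Section 6

### C.1 Theorem 6.1

Fix $q_1,\dots,q_k$ and write $m_j=m_j^{\alpha^*}$. Let $\rho$ range over finitely supported distributions on $\mathcal A_0$. By (3) and Definition 4.1,

$$\inf_\rho\max_j\big[\ell(\rho,q_j)-G_kH(m_j)\big]=\max_t\Big[H(q_t)-G_k\sum_jt_jH(m_j)\Big]\le0.$$

Hence some such $\rho$ with rational weights satisfies $\ell(\rho,q_j)<G_kH(m_j)+\varepsilon$ for all $j$. Enumerate the distributions with rational weights, and let $h(x)$ be the first that works for $q_j=K_j(x)$. This choice is measurable, and integration against any $P$ proves the bound. A factor $c<G_k$ valid for all $\varepsilon>0$ would give $R\le cR_{\rm loc}$ whenever $N_X=N_Y=k$, contradicting Theorem 4.2.

For binary 0–1 loss, $\alpha^*=\frac{k-1}{2k-1}$ gives $G_km_j=(1-\frac1k)q_j+\bar q$. If $\frac1{2k}\le\bar q\le1-\frac1{2k}$, the stated rule has loss $q_j+\bar q-2q_j\bar q\le G_km_j$. By symmetry this loss is also at most $G_k(1-m_j)$, hence at most $G_kH(m_j)$. If $\bar q<\frac1{2k}$, then every $q_j<\frac12$, so $H(m_j)=m_j$. Predicting $0$ has loss $q_j\le G_km_j$, because $\bar q\ge q_j/k$. The remaining case is symmetric. ∎

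### C.2 Theorem 6.2

**Validity.** Put $U=\max_iU(P_i)$. We have $U\le R_{\rm loc}\le R$, and Theorem 6.1 gives $R\le G_kU$. Since $0\le H\le1$, Hoeffding's inequality and a union bound over the $N_XN_Y$ sample means give $|\hat U-U|\le\varepsilon_n$ with probability at least $1-\delta$.

**Optimality.** We hide the overlap of the environments by the collision argument familiar from distribution testing (e.g., Batu et al., 2000). By Theorem 4.2, there is an instance on a finite space $\mathcal X_0$, with $N_X=N_Y=k$, whose joint and local risks satisfy $R_0>cr_0$. Choose $\varepsilon_0>0$ with $R_0>c(r_0+2\varepsilon_0)$.

Attach to each input a tag in $[kM]$, which the labelers ignore, and embed $\mathcal X_0\times[kM]$ in $\mathbb N$. Compare two models.

- In the first, environment $i$ is $P_i\otimes\operatorname{Unif}[kM]$. By Lemma 3.3(i), $R=R_0$.
- In the second, draw a uniformly random partition of $[kM]$ into blocks $C_1,\dots,C_k$ of size $M$, and let environment $i$ be $P_i\otimes\operatorname{Unif}(C_i)$. The supports are disjoint, so $R=r_0$ for every partition.

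Fix $n$, and average the second model over the partition. In both models, the $kn$ observed tags are distinct with probability tending to $1$ as $M\to\infty$. Conditionally on this event, they form a uniformly random sequence of distinct tags, independent of the remaining data. The two sample laws are therefore within total variation $1/3$ for large $M$.

A correct certificate requires $T\ge R_0/c-\varepsilon_0>r_0+\varepsilon_0$ in the first model and $T\le r_0+\varepsilon_0$ in the second. The two failure probabilities thus sum to at least $2/3$. So the certificate fails with probability at least $1/3$, either in the first model or for some partition in the second. ∎
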